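# Dual Averaging with the Sparsity of the Batch Solution on Arbitrary Sequences of Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Online methods for regularized learning are meant to reproduce the structure of the batch solution, such as its sparsity. We prove a guarantee of this kind for every fixed sequence of smooth convex losses on a bounded domain, with no statistical model. Our method is regularized dual averaging (RDA) with one addition: it stores a small random sample of past losses and occasionally resets its dual average from that sample. For any convex regularizer, with high probability, the $O(\sqrt t)$ regret bound of RDA is unchanged. After an initial phase, the dual average also stays within $\delta$ of the loss gradient at the current batch solution.

For $\ell_1$-regularization, a variant with the same regret bound reads only $\tilde O(\delta^{-4}\ln T)$ of the $T$ examples in full, in expectation. In all other rounds it reads only features that are nearly active in the batch problem, and these include the batch support. For least squares, we obtain regularized regret that is linear in the number of such features and, for fixed $\delta$, polylogarithmic in $T$ and the dimension. We also show that gradients at the points played cannot give both regret and sparsity guarantees, and that the order $\delta^{-4}\ln T$ is necessary for maintaining such a feature set.

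## 1 Introduction

The RDA method of Xiao [1] was designed to give online learning the regularization effect of batch optimization. In the experiments of [1], its iterates have nearly the same sparsity pattern as the batch solution. The theorems of [1], however, concern only regret and expected objective values. Later work explains the sparsity when the examples follow a statistical model (see Section 4). Thus the regret of RDA is understood for every sequence, while its agreement with the batch solution is understood only for special ones.

This leaves two questions. Can an online method have both the regret bound of RDA and the sparsity of the batch solution, on every sequence? If so, must it still spend $O(n)$ work per round on $n$ features, most of which it does not use? For smooth losses, with sparsity measured up to a tolerance $\delta$, we show that the answers are yes and no, respectively.

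### 1.1 Regularized online optimization

In round $t=1,\dots,T$, the learner chooses $w_t\in\mathbb R^n$ and pays $f_t(w_t)+\Psi(w_t)$. Its regret against a fixed $w$ is
$$R_t(w)=\sum_{\tau=1}^t\big(f_\tau(w_\tau)+\Psi(w_\tau)\big)-\sum_{\tau=1}^t\big(f_\tau(w)+\Psi(w)\big).$$
Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. We assume the following.

- **(A1)** $\Psi$ is closed and convex, and $\min\Psi=\Psi(0)=0$. Its domain $W$ is closed and lies in the ball $\{\|w\|\le B\}$.
- **(A2)** On this ball, $h$ is continuous and strongly convex with modulus 1, and $0=h(0)\le h\le D^2$. In particular, $B^2\le 2D^2$.
- **(A3)** Each $f_t$ is convex on $\mathbb R^n$ with an $M$-Lipschitz gradient, and $\|\nabla f_t\|_*\le L$ on $W$. The sequence is arbitrary, but it is fixed before the learner draws its random bits.

By subtracting constants we take $f_t(0)=0$, so that $|f_t|\le LB$ on $W$.

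Our main example is the **$\ell_1$ setting**. Here $n\ge3$, the norm is $\|\cdot\|_1$, and $\Psi(w)=\lambda\|w\|_1$ on $W=\{\|w\|_1\le B\}$. We use the standard choice $h(w)=\frac12e^2(\ln n)\|w\|_p^2$ with $p=1+1/\ln n$, so $D=O(B\sqrt{\ln n})$. For examples with $\|x_t\|_\infty\le1$ and $|y_t|\le1$, assumption (A3) covers:

- least squares, $\frac12(y_t-w^Tx_t)^2$, with $L=1+B$ and $M=1$;
- logistic regression, with $L=1$ and $M=1/4$.

For these two losses the ball constraint is inactive at the batch solution whenever $B\ge1/\lambda$.

To *read* a set of coordinates in round $t$ means to obtain the restriction of $f_t$ to vectors supported on that set. In the two examples, this means seeing $y_t$ and those entries of $x_t$. Entries that are not read in round $t$ are lost.

### 1.2 The structure of the batch solution

The batch problem at time $t$ is to minimize
$$\phi_t=F_t+\Psi,\qquad F_t=\frac1t\sum_{\tau\le t}f_\tau .$$
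Let $\hat w_t$ be a minimizer and $\phi_t^\star$ the optimal value. The *batch gradient* $v_t=\nabla F_t(\hat w_t)$ does not depend on the choice of minimizer. It governs the structure of the solution, because $\hat w_t$ minimizes $\langle v_t,\cdot\rangle+\Psi$.

In the $\ell_1$ setting, the *nearly active* features are
$$N_t(\delta)=\{i:\ |v_t^{(i)}|>\lambda-\delta\}.$$
This set contains the support of every batch solution. It equals the support of $\hat w_t$ when every zero coordinate satisfies its optimality condition with slack at least $\delta$. It depends only on the data, not on the learner. We make no assumption on its size or on how it changes with $t$.

## 2 Dual averaging with resets

RDA can be viewed as maintaining an affine lower model $S_t$ of the cumulative loss. With $\beta_t=(L/D)\sqrt t$, define the *value* of a model $S$ as
$$V_t(S)=\min_{w\in W}\{S(w)+t\Psi(w)+\beta_th(w)\}.\tag{1}$$
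The regret analysis allows us to replace the model by any other lower model of larger value. A lower model of nearly maximal value must have slope close to $tv_t$. Such a model can be built from a sample whose size does not depend on $t$.

Given a tolerance $\delta\in(0,L]$ and a failure probability $\eta\in(0,1)$, set
$$\varepsilon=\min\Big\{\frac{\delta^2}{40M},\frac{\delta B}4\Big\},\qquad J=1+\frac{13LB}{\varepsilon}\ln T,\qquad \Lambda=\ln\frac{3J}\eta,$$
$$m=\Big\lceil\big(4LD+LB\sqrt{2\Lambda}\big)^2/\varepsilon^2\Big\rceil .\tag{2}$$
The *checkpoints* are $t_0=m$ and $t_{j+1}=\lfloor(1+\kappa)t_j\rfloor$, where $\kappa=\varepsilon/(6LB)\le1/24$. Since $\kappa m\ge2$, we have $t_{j+1}\ge(1+\kappa/2)t_j$, so at most $J$ checkpoints occur by time $T$. *Epoch* $j$ consists of the rounds $t_j<t\le t_{j+1}$.

> **Algorithm 1: RDA with resets**
>
> **initialize:** $S_0=0$, and $m$ empty storage slots.
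>
> **for** $t=1,\dots,T$ **do**
>
> 1. Play $w_t=\arg\min_{w\in W}\{S_{t-1}(w)+t\Psi(w)+\beta_th(w)\}$.
> 2. Set $S_t=S_{t-1}+l_t$, where $l_t(w)=f_t(w_t)+\langle\nabla f_t(w_t),w-w_t\rangle$.
> 3. Overwrite each slot with $f_t$, independently with probability $1/t$.
> 4. If $t$ is a checkpoint $t_j$:
>    - (a) Run steps 1–2 from scratch on the $m$ stored losses, obtaining a model $\tilde S$. Put $\hat\ell_j=\tilde S/m-2\varepsilon$ and $\hat v_j=\nabla\hat\ell_j$.
>    - (b) If $V_t(t\hat\ell_j)>V_t(S_t)$, reset $S_t$ to $t\hat\ell_j$.
>
> **end for**

Steps 1–2 are the RDA method, with the weights on $\Psi$ and $h$ advanced by one round. The *dual average* is $\bar g_t=\nabla S_t/t$. The overwrite times in step 3 do not depend on the data and can be drawn in advance.

In the $\ell_1$ setting, most coordinates of $\bar g_t$ need not be computed. The difficulty is that a neglected feature may become relevant later, when its gradient history is no longer available. We handle this by keeping an error radius $r_i$ for each feature in use.

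> **Algorithm 2: $\ell_1$-RDA on a working set**
>
> Keep a working set $A$ and a model on vectors supported on $A$:
> $$\check S(w)=c+\sum_{i\in A}\big(G_iw^{(i)}-r_i|w^{(i)}|\big).$$
> Let $V_t^A$ denote (1) with the minimum restricted to such vectors. Start with $A=\{1,\dots,n\}$ and $c=G_i=r_i=0$.
>
> Perform steps 1–2 of Algorithm 1 with $\check S$, on the coordinates in $A$ only. Perform steps 3 and 4(a) unchanged. At $t=t_j$, replace step 4(b) by the following.
>
> 1. Put $A_j=\{i:|\hat v_j^{(i)}|>\lambda-2\delta\}$.
> 2. If $V_t(t\hat\ell_j)>V_t^A(\check S)$, let $\check S$ be the restriction of $t\hat\ell_j$ to $A_j$, with all $r_i=0$.
> 3. Otherwise, drop the coordinates outside $A_j$. For each $i\in A_j\setminus A$, set $G_i=t\hat v_{j-1}^{(i)}$ and $r_i=2\delta t$.
> 4. Set $A=A_j$.

## 3 Regret bounds and sparsity guarantees

We state the results and their consequences here. All proofs are in Section 5.

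**Theorem 1.** *Under (A1)–(A3), with probability at least $1-\eta$, Algorithm 1 satisfies both*
$$R_t(w)\le2LD\sqrt t\qquad\text{for all }t\le T,\ w\in W,\tag{3}$$
$$\|\bar g_t-v_t\|_*\le\delta\qquad\text{for all }m\le t\le T.\tag{4}$$

Inequality (3) is the bound (12) of [1], with the same constant. Inequality (4) transfers the structure of the batch solution to the iterates. For $m\le t<T$, it gives the following.

- **$\ell_1$-regularization.** If $|\bar g_t^{(i)}|\le\lambda$, then zeroing coordinate $i$ cannot increase the objective in step 1, whose minimizer is unique. Hence $\operatorname{supp}w_{t+1}\subseteq N_t(\delta)$.
- **Group lasso.** Use the Euclidean norm, $h=\frac12\|w\|_2^2$, and a Euclidean ball $W$. Step 1 is then groupwise soft thresholding followed by scaling. A group is nonzero in $w_{t+1}$ only if the corresponding block of $v_t$ has norm above $\lambda-\delta$.
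- **Nuclear norm.** With the same choices, step 1 thresholds singular values. By Weyl's inequality, the rank of $w_{t+1}$ is at most the number of singular values of $v_t$ above $\lambda-\delta$.

**Theorem 2.** *In the $\ell_1$ setting under (A3), Algorithm 2 reads at most $m(1+\ln T)$ losses in full, in expectation. In every other round of epoch $j$ it reads only the coordinates in $A_j$. With probability at least $1-\eta$, it satisfies (3), and*
$$\operatorname{supp}\hat w_t\subseteq N_t(\delta)\subseteq A_j\subseteq N_t(3\delta)\qquad\text{for all }j\text{ and }t_j\le t\le\min\{t_{j+1},T\}.\tag{5}$$

To interpret this, treat $L,M,B$ as constants, and let $\delta\le1$, $T\ge3$ and $\Lambda_n=\ln\frac{n\ln T}{\delta\eta}$. Then $m=O(\delta^{-4}\Lambda_n)$ and $J=O(\delta^{-2}\ln T)$. Over the whole run, Algorithm 2:

- reads $O(\delta^{-4}\Lambda_n\ln T)$ examples in full, in expectation, and stores $m$ at a time;
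- computes at most $m(J+1)=O(\delta^{-6}\Lambda_n\ln T)$ full gradients, where RDA computes $T$;
- changes its working set at most $J$ times.

Apart from the first $m$ rounds and the checkpoint computations, each update involves at most $|N_t(3\delta)|$ variables. Note also that $A_j$ is chosen at time $t_j$, yet it contains the batch support throughout epoch $j$, whatever losses arrive.

This look-ahead property lets any online method take the place of RDA within an epoch.

**Theorem 3.** *Assume (A1)–(A3), and compute $\hat v_j$ by steps 3 and 4(a). Let $K_j\subseteq W$ contain every minimizer of $\langle g,\cdot\rangle+\Psi$ with $\|g-\hat v_j\|_*\le\delta$. Play $0$ through round $t_0$. In epoch $j$, run any method whose regret against all of $K_j$, on every prefix of that epoch, is at most $\rho_j\ge0$. Then with probability at least $1-\eta$,*
$$R_t(w)\le LBt_0+\sum_{j:\,t_j<t}\rho_j\qquad\text{for all }t\le T,\ w\in W.$$
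*In the $\ell_1$ setting, one may take $K_j=\{w\in W:\operatorname{supp}w\subseteq A_j\}$.*

**Corollary 4.** *Consider least squares in the $\ell_1$ setting, with $\|x_t\|_\infty\le1$, $|y_t|\le1$, $\delta\le1$ and $T\ge3$. For each method below, let $t_0$ be its first checkpoint, and let $s\ge1$ bound $|N_t(3\delta)|$ for $t_0\le t\le T$. The methods need not know $s$. The bounds involving $s$ hold with probability at least $1-\eta$, and constants depend only on $B$ and $\lambda$.*

*(a) There is a method with $t_0=m$ that reads $O(\delta^{-4}\Lambda_n\ln T)$ examples in full, in expectation, and at most $s$ features in every other round. Its regret is*
$$O\big(s\,\delta^{-2}\ln^2T+\delta^{-4}\Lambda_n\big).$$

*(b) There is a method with $t_0=O(n^2\delta^{-4}\Lambda_n)$ that reads at most $s+2$ features in every round. Its regret is*
$$O\big(s\,\delta^{-2}\ln^2T+n^2\delta^{-4}\Lambda_n\big).$$

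Both methods solve only convex problems. They need no noise model, incoherence or restricted eigenvalue condition.

We next give two lower bounds, both in the $\ell_1$ setting. Call a method *local* if its decisions depend only on its random bits and on the values and gradients of past losses at the points it played. Stochastic gradient descent, truncated gradient [2], FOBOS [3] and RDA are all local.

**Theorem 5.** *Let $\lambda=1$, $B=48$, $L=M=8$ and $\delta\le1/8$, and let $T$ be a multiple of 4. There are two loss sequences with the following property. Suppose that on the first, with probability $q$, a local method satisfies $\operatorname{supp}w_{t+1}\subseteq N_t(\delta)$ for all $T/4\le t<T$. Then on the second, with probability at least $q$, it has $\max_{w\in W}R_T(w)\ge T$.*

So no tuning of the original RDA method gives both sublinear regret and the sparsity guarantee of Theorem 1.

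**Theorem 6.** *Let $\lambda=B=1$, $L=5$, $M=2$, $\delta\le1/100$ and $\delta^{-4}\le t_*\le T/8$. Suppose that, for every sequence and every $t\in[t_*,T]$, a method outputs after round $t$ a set $A$ such that, with probability at least $3/4$,*
$$\operatorname{supp}\hat w_t\subseteq A\subseteq N_t(\delta)\quad\text{for some batch solution }\hat w_t .$$
*Then there is a sequence, with $N_t(\delta)$ empty for all $t$, on which the expected total number of coordinates read is at least*
$$\frac{n-1}{20000\,\delta^4}\,\Big\lfloor\log_4\frac T{2t_*}\Big\rfloor .$$

For these constants and $T\ge m^2$, the amount of full reading in Theorem 2 is therefore optimal for guarantee (5), up to a factor $O(\Lambda_n)$. We do not claim that the exponent 4 is necessary for the regret bound alone. Our upper bounds also leave open nonsmooth losses, such as the hinge loss, and adversaries that react to the learner's random choices.

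## 4 Related work

Truncated gradient [2], FOBOS [3] and RDA [1] have regret bounds for arbitrary sequences. These bounds do not relate the support of the iterates to that of the batch solution.

Lee and Wright [4] proved that RDA identifies the optimal manifold for independent samples and a nondegenerate solution. Duchi and Ruan [5] proved identification of active constraints for stochastic dual averaging. Fadili et al. [6] dropped nondegeneracy and obtained asymptotic inclusions similar in form to (5), again for independent samples. Steinhardt, Wager and Liang [7] controlled the support of a dual averaging method under statistical assumptions, and Liang and Poon [8] developed screening for stochastic online regression. Recent work allows dependent data [9], but still within a statistical model. To our knowledge, Theorems 1 and 2 are the first guarantees of this kind for dual averaging on individual sequences.

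Learning from a few features per example was studied in [10, 11]. In those bounds a power of the dimension multiplies the leading term. In Corollary 4(b), the dimension enters only through an additive term.

Foster, Kale and Karloff [12] showed that competing with the best sparse predictor under limited observation is computationally hard. Efficient methods are known under conditions such as restricted isometry [13]. Our benchmark is the $\ell_1$-regularized objective, so our results neither contradict [12] nor solve that problem. Gerchinovitz [14] obtained logarithmic sparsity regret bounds for individual sequences, using exponential weights and full observation. Gaillard and Wintenberger [15] gave efficient methods with fast rates under additional conditions on the risk.

Our proofs use several existing ideas.

- That any increase of the dual objective preserves a regret bound is the primal-dual principle of Shalev-Shwartz and Singer [16].
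- Lower models built from a stochastic run, and the auxiliary sequence in Lemma 3, come from [17, 18].
- Converting a duality gap into a screening rule is the idea of gap safe screening [19].
- Step 3 is reservoir sampling [20], which Hazan and Kale [21] used for exploration in online learning.
- Theorem 3 uses the be-the-leader argument [22].

The new steps are the reset of the online model from a sampled one, the admission of features with unknown history at no cost in regret, and the two lower bounds.

## 5 Proofs

### 5.1 Three lemmas

**Lemma 1.** *Let $C\subseteq W$ be nonempty, closed and convex, and take the minimum in (1) over $C$. Let $S$ be continuous with $S+t\Psi$ convex on $C$, and let $w_t$ attain $V_t(S)$. Then for every affine function $l$,*
$$V_t(S+l)\ge V_{t-1}(S)+l(w_t)+\Psi(w_t)-\frac{\|\nabla l\|_*^2}{2\beta_t}.$$

*Proof.* By strong convexity, for $w\in C$,
$$(S+l+t\Psi+\beta_th)(w)\ge V_t(S)+\tfrac{\beta_t}2\|w-w_t\|^2+l(w_t)-\|\nabla l\|_*\|w-w_t\|.$$
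The right side is at least $V_t(S)+l(w_t)-\|\nabla l\|_*^2/(2\beta_t)$. Since $h\ge0$ and $\beta_t\ge\beta_{t-1}$, evaluating at $w_t$ gives $V_t(S)\ge V_{t-1}(S)+\Psi(w_t)$. ∎

Suppose steps 1–2 are run with any affine functions $l_\tau$ satisfying $\|\nabla l_\tau\|_*\le L'$. Sum Lemma 1, using $V_0(0)=0$ and $\sum_{\tau\le t}\tau^{-1/2}\le2\sqrt t$. This gives
$$\sum_{\tau\le t}\big(l_\tau(w_\tau)+\Psi(w_\tau)\big)\le V_t(S_t)+\frac{L'^2}LD\sqrt t\le\min_W(S_t+t\Psi)+\Big(L+\frac{L'^2}L\Big)D\sqrt t.\tag{6}$$
These inequalities remain true if, between rounds, the model is replaced by one whose value is at least as large.

Call an affine function $\ell$ *valid at time $t$* if there is an affine function $\ell^\circ$ such that
$$\ell^\circ\le F_t\text{ on }\mathbb R^n,\qquad \ell\le\ell^\circ\text{ on }W,\qquad\|\nabla\ell-\nabla\ell^\circ\|_*\le\varepsilon/B.$$
Define $\operatorname{gap}_t(\ell)=\phi_t^\star-\min_W(\ell+\Psi)$.

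**Lemma 2.** *Let $\ell$ be valid at time $t_j$ with gap at most $4\varepsilon$, and let $t_j\le t\le\min\{t_{j+1},T\}$. Put*
$$\ell'=\frac1t\Big(t_j\ell+\sum_{t_j<\tau\le t}l_\tau\Big),$$
*where $l_\tau$ is the linearization of $f_\tau$ at an arbitrary point of $W$. Then $\ell'$ is valid at time $t$, and $\|\nabla\ell'-v_t\|_*\le3\delta/4$. If also $\|\nabla\ell\|_*\le2L$, then $\|\nabla\ell-v_t\|_*\le\delta$.*

*Proof.* Let $\ell'^\circ$ be defined like $\ell'$, with $\ell^\circ$ in place of $\ell$. Since $l_\tau\le f_\tau$ on $\mathbb R^n$, this function shows that $\ell'$ is valid at time $t$.

Let $\alpha=(t-t_j)/t\le\kappa$. On $W$ we have $|f_\tau|\le LB$, $l_\tau\ge-3LB$ and $\ell\le F_{t_j}\le LB$. Hence, on $W$,
$$F_t\le F_{t_j}+2\alpha LB,\qquad\ell'\ge\ell-4\alpha LB.$$
It follows that $\operatorname{gap}_t(\ell')\le4\varepsilon+6\kappa LB=5\varepsilon$.

The function $d=F_t-\ell'^\circ$ is nonnegative on $\mathbb R^n$ and has an $M$-Lipschitz gradient. Minimizing its quadratic upper bound around $\hat w_t$ gives $\|\nabla d(\hat w_t)\|_*^2\le2Md(\hat w_t)$. Moreover,
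$$d(\hat w_t)\le F_t(\hat w_t)-\ell'(\hat w_t)=\phi_t^\star-(\ell'+\Psi)(\hat w_t)\le5\varepsilon.$$
Therefore $\|\nabla\ell'-v_t\|_*\le\sqrt{10M\varepsilon}+\varepsilon/B\le3\delta/4$. Finally, if $\|\nabla\ell\|_*\le2L$, then $\|\nabla\ell'-\nabla\ell\|_*\le3\alpha L\le\delta/8$. ∎

The same bound on $\nabla d$, applied to the linearization of $F_t$ at a second minimizer, shows that $v_t$ is well defined.

**Lemma 3.** *Let $\mathcal E$ be the event that, for every checkpoint $t_j\le T$, the function $\hat\ell_j$ is valid at time $t_j$, has gap at most $3\varepsilon$, and satisfies $\|\hat v_j\|_*\le2L$. Then $\Pr(\mathcal E)\ge1-\eta$.*

*Proof.* Fix $t=t_j$. The slots hold $f_{\tau_1},\dots,f_{\tau_m}$, where the indices are independent and uniform on $\{1,\dots,t\}$. Let $u_1,\dots,u_m$ be the iterates in step 4(a), so that $u_k$ depends only on $\tau_1,\dots,\tau_{k-1}$. Put $\tilde\ell=\tilde S/m$. Its slope is an average of gradients, so it has norm at most $L$. Define
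$$\ell^\circ(w)=\frac1m\sum_k\big(F_t(u_k)+\langle\nabla F_t(u_k),w-u_k\rangle\big),\qquad\xi_k=\nabla f_{\tau_k}(u_k)-\nabla F_t(u_k).$$
By convexity, $\ell^\circ\le F_t$ on $\mathbb R^n$.

For the analysis only, run steps 1–2 on the linear losses $-\frac12\langle\xi_k,\cdot\rangle$, with the indicator of the ball of radius $B$ as regularizer. Call the iterates $z_k$. Each $z_k$ depends only on $\tau_1,\dots,\tau_{k-1}$, and (6) gives
$$B\Big\|\sum_k\xi_k\Big\|_*\le\sum_k\langle\xi_k,z_k\rangle+4LD\sqrt m .\tag{7}$$

Consider the three quantities
$$\sum_k\langle\xi_k,z_k\rangle,\qquad m\big(\tilde\ell(0)-\ell^\circ(0)\big),\qquad\sum_k\big(F_t(u_k)-f_{\tau_k}(u_k)\big).$$
Each is a sum of $m$ martingale differences whose conditional ranges have length at most $2LB$. For the second, this holds because the value at $0$ of a linearization taken in $W$ lies in $[-2LB,0]$. By the Azuma–Hoeffding inequality, all three are at most $LB\sqrt{2\Lambda m}$, except with probability $3e^{-\Lambda}=\eta/J$.

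In that case, (2) and (7) give $\|\nabla\tilde\ell-\nabla\ell^\circ\|_*\le\varepsilon/B$. Also $\tilde\ell(0)-\ell^\circ(0)\le\varepsilon$. So $\hat\ell_j=\tilde\ell-2\varepsilon\le\ell^\circ$ on $W$, and $\hat\ell_j$ is valid. Applying (6) to the run in step 4(a),
$$\min_W(\tilde\ell+\Psi)\ge\frac1m\sum_k\phi_t(u_k)-\frac{LB\sqrt{2\Lambda}+2LD}{\sqrt m}\ge\phi_t^\star-\varepsilon.$$
Thus $\hat\ell_j$ has gap at most $3\varepsilon$. A union bound over the checkpoints completes the proof. ∎

We record two consequences that hold on $\mathcal E$. First, by Lemma 2,
$$\|\hat v_j-v_t\|_*\le\delta\qquad\text{for }t_j\le t\le\min\{t_{j+1},T\}.\tag{8}$$
Second, at a checkpoint $t=t_j$, every affine $S$ satisfies
$$V_t(S)\ge V_t(t\hat\ell_j)\quad\Longrightarrow\quad\operatorname{gap}_t(S/t)\le4\varepsilon.\tag{9}$$
Indeed, $\min_W(S+t\Psi)\ge V_t(S)-\beta_tD^2\ge t(\phi_t^\star-3\varepsilon)-LD\sqrt t$, and $LD/\sqrt t\le\varepsilon$ because $t\ge m$.

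### 5.2 Proof of Theorem 1

Work on $\mathcal E$. Until step 4 is first executed, $S_t/t$ is an average of linearizations, so it is valid.

Suppose $S_t/t$ is valid just before step 4 at $t=t_j$. It is still valid afterwards, since $\hat\ell_j$ is valid, and by (9) its gap is then at most $4\varepsilon$. Lemma 2 gives validity and $\|\bar g_t-v_t\|_*\le\delta$ until step 4 is next executed. By induction on $j$, inequality (4) holds and $S_t/t$ is always valid.

Resets only increase the value, so (6) holds with $L'=L$. Validity gives $S_t\le\sum_{\tau\le t}f_\tau$ on $W$. Substituting this into (6) proves (3). ∎

### 5.3 Proof of Theorem 2

The first $m$ losses are read in full. A later loss $f_t$ is read in full for storage with probability at most $m/t$. Summing gives the bound $m(1+\ln T)$.

Now work on $\mathcal E$. The inclusions (5) follow from (8) and the definition of $A_j$. It remains to prove (3).

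*The value never drops at a checkpoint.* Let $t=t_j$. A reset increases the value, because restricting a minimum cannot lower it. Without a reset, a new coordinate $i$ lies outside $A_{j-1}$, so
$$|G_i|+r_i\le t(\lambda-2\delta)+2\delta t=t\lambda.\tag{10}$$
Its contribution $G_iw^{(i)}-r_i|w^{(i)}|+t\lambda|w^{(i)}|$ is therefore nonnegative. Zeroing $w^{(i)}$ preserves membership in $W$ and does not increase $h$. So admitting $i$ leaves the value unchanged. Dropping coordinates cannot lower it.

Inequality (10) also gives $r_i\le t\lambda$, so $\check S+t\Psi$ stays convex. Lemma 1 thus applies in every round, and
$$\sum_{\tau\le t}\big(f_\tau(w_\tau)+\Psi(w_\tau)\big)\le V_t^A(\check S_t)+LD\sqrt t.\tag{11}$$

*Comparison with a full model.* For the analysis, define an affine model $S_t$ on $\mathbb R^n$. It adds the full linearization of $f_t$ at $w_t$ in each round, and it is set to $t\hat\ell_j$ whenever Algorithm 2 resets. Since $w_t$ is supported on $A$, the models $S_t$ and $\check S_t$ have the same constant term. We show that at all times:

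1. $S_t/t$ is valid;
2. $|\nabla_iS_t-G_i|\le r_i$ for $i\in A$;
3. $|\nabla_iS_t|\le t\lambda$ for $i\notin A$.

By property 3, zeroing the coordinates outside $A$ does not increase $S_t+t\Psi+\beta_th$. By property 2, $\check S_t\le S_t$ on vectors supported on $A$. So properties 2 and 3 imply
$$V_t^A(\check S_t)\le V_t(S_t).\tag{12}$$

All three properties hold until the first checkpoint operation. Suppose they hold just before the operation at $t=t_j$.

- If there is a reset, then $S_t=t\hat\ell_j$, and properties 1 and 2 hold.
- If there is no reset, then $S_t$ is unchanged, and (12) gives $V_t(S_t)\ge V_t(t\hat\ell_j)$. New coordinates occur only when $j\ge1$. For them, property 2 follows from (13) below, applied to epoch $j-1$.

In both cases, (9) shows that $S_t/t$ has gap at most $4\varepsilon$. Lemma 2 allows arbitrary points of play, so together with (8) it gives
$$\|\nabla S_t/t-\hat v_j\|_\infty\le2\delta\tag{13}$$
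from this moment until just before the operation at $t_{j+1}$. For $i\notin A_j$ we have $|\hat v_j^{(i)}|\le\lambda-2\delta$, so (13) gives property 3. Property 1 persists by Lemma 2. Property 2 persists because $\nabla_iS_t$ and $G_i$ receive the same increments. This completes the induction.

Finally, validity gives $V_t(S_t)\le t\phi_t(w)+LD\sqrt t$ for $w\in W$. Combining this with (11) and (12) proves (3). ∎

### 5.4 Proofs of Theorem 3 and Corollary 4

*Proof of Theorem 3.* For $t\le t_0$, the learner pays $0$ and $t\phi_t^\star\ge-LBt$, so the bound holds.

Now work on $\mathcal E$, and let $t_j<t\le t_{j+1}$. The point $\hat w_t$ minimizes $\langle v_t,\cdot\rangle+\Psi$, so it lies in $K_j$ by (8). Hence
$$\sum_{t_j<\tau\le t}(f_\tau+\Psi)(w_\tau)-\rho_j\le\sum_{t_j<\tau\le t}(f_\tau+\Psi)(\hat w_t)=t\phi_t^\star-t_j\phi_{t_j}(\hat w_t)\le t\phi_t^\star-t_j\phi_{t_j}^\star.$$
Sum over the completed epochs and the current one. The right sides telescope, and $-t_0\phi_{t_0}^\star\le LBt_0$. ∎

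*Proof of Corollary 4(a).* Number the rounds of epoch $j$ by $k=1,2,\dots$, and restrict all vectors to $A_j$. Let $w_{k+1}$ minimize over $K_j$ the function
$$P_k(w)=\sum_{i\le k}f_i(w)+(k+1)\Psi(w)+\tfrac12\|w\|_2^2,$$
and let $P_k^\star$ be the minimum. Thus $w_1=0$ and $P_0^\star=0$. Put $H_k=I+\sum_{i\le k}x_ix_i^T$ and $g_k=\nabla f_k(w_k)$. For $w\in K_j$, optimality of $w_k$ gives
$$P_{k-1}(w)+f_k(w)\ge P_{k-1}^\star+f_k(w_k)+\langle g_k,w-w_k\rangle+\tfrac12(w-w_k)^TH_k(w-w_k).$$
Taking $w=w_{k+1}$ and completing the square,
$$P_k^\star\ge P_{k-1}^\star+f_k(w_k)+\Psi(w_{k+1})-\tfrac12g_k^TH_k^{-1}g_k.$$
The vector $g_k$ is $x_k$ times a residual of size at most $1+B$. Also $x_k^TH_k^{-1}x_k\le\ln(\det H_k/\det H_{k-1})$, and $\det H_k\le(1+T)^{|A_j|}$. Summing over $k$ shows that we may take
$$\rho_j=\lambda B+\tfrac12B^2+\tfrac12(1+B)^2|A_j|\ln(1+T).$$
On $\mathcal E$, (8) gives $|A_j|\le s$. Theorem 3 now gives the result. ∎

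*Proof of Corollary 4(b).* We construct the functions $\hat\ell_j$ without storing examples, so that $\mathcal E$ still has probability at least $1-\eta$. The preceding two proofs then apply, since they use only $\mathcal E$ and allow any $t_0\ge m$.

Here $F_t(w)=\frac12w^T\Sigma w-b^Tw$, where $\Sigma$ and $b$ are the averages of $x_\tau x_\tau^T$ and $y_\tau x_\tau$. In each round, read two extra features $i,i'$, chosen independently and uniformly. Let $\hat\Sigma$ and $\hat b$ be the running averages of
$$n^2x_\tau^{(i)}x_\tau^{(i')}e_ie_{i'}^T\qquad\text{and}\qquad n\,y_\tau x_\tau^{(i)}e_i .$$
These estimates are unbiased. Each centered entry is bounded by $n^2$ and has variance at most $n^2$.

Let $\zeta=\varepsilon/(4B(B+1))\le1$. By Bernstein's inequality, a given entry has error above $\zeta$ at time $t$ with probability at most $2\exp(-t\zeta^2/(3n^2))$. Choose
$$t_0=\max\big\{m,\ \lceil3n^2\zeta^{-2}\ln(4n^2J/\eta)\rceil\big\}.$$
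With probability at least $1-\eta$, all entries are then $\zeta$-accurate at all checkpoints.

At a checkpoint, run $m$ iterations of steps 1–2. At the iterate $u_k$, use the affine function with value $\frac12u_k^T\hat\Sigma u_k-\hat b^Tu_k$ and slope $\hat\Sigma u_k-\hat b$. These differ from $F_t(u_k)$ and $\nabla F_t(u_k)$ by at most $\varepsilon/4$ and $\varepsilon/(4B)$, respectively. In particular, the slopes have norm at most $L'=17L/16$.

Define $\tilde\ell$ and $\ell^\circ$ as in Lemma 3. Their slopes differ by at most $\varepsilon/(4B)$, and $\tilde\ell\le\ell^\circ+3\varepsilon/4$ on $W$. By (6),
$$\min_W(\tilde\ell+\Psi)\ge\phi_t^\star-\varepsilon/4-3LD/\sqrt m\ge\phi_t^\star-\varepsilon.$$
So $\hat\ell_j=\tilde\ell-2\varepsilon$ has the three properties that define $\mathcal E$. ∎

### 5.5 Proof of Theorem 5

Let $a,b$ be the first two coordinates of $w$, and let $T=4Q$. Define $\psi(z)=0$ for $z\le0$, $\psi(z)=z^2/2$ on $[0,1]$, and $\psi(z)=z-\frac12$ for $z\ge1$. The first sequence consists of four blocks of length $Q$, with losses
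$$0,\qquad\psi(a+b-1),\qquad8\psi(3-a),\qquad-a-\tfrac92b.$$
The second sequence is the same, except that its second block is zero. We do not normalize $f_t(0)$ here, since this does not affect regret.

On the first sequence, the batch gradient behaves as follows.

- For $t\le2Q$, we have $\hat w_t=0$ and $v_t=0$, so $N_t(\delta)$ is empty.
- For $2Q<t\le3Q$, the $b$-component of $v_t$ lies in $[0,\frac12]$.
- For $t>3Q$, consider the point with $a=\frac52$ and all other coordinates zero. There $\partial_aF_t=-1$ and $\partial_bF_t=(Q-\frac92(t-3Q))/t\in[-\frac78,\frac13]$. So this point is a batch solution.

Hence coordinate $b$ never belongs to $N_t(\delta)$.

Fix random bits for which the support condition holds on the first sequence. The method then plays $0$ throughout the second block, and it plays $b=0$ in every round after the first block. The function $\psi(a+b-1)$ vanishes near $0$. So with the same bits, the method receives the same feedback and plays the same points on the second sequence.

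On that sequence, each of its regularized losses is nonnegative. The fixed point with $b=48$ and all other coordinates zero pays $20Q-216Q+192Q=-T$. The regret is therefore at least $T$. ∎

### 5.6 Proof of Theorem 6

Write $w=(a_1,\dots,a_{n-1},b)$. Divide time into blocks $I_0=\{1\}$ and $I_k=(4^{k-1},4^k]$. Draw independent uniform signs $\omega_{k,i}$. Given these, draw independent $z_{t,i}\in\{\pm1\}$ with mean $\theta\omega_{k,i}$ for $t\in I_k$, where $\theta=32\delta^2$. The *base sequence* is
$$f_t(w)=-\tfrac12\sum_iz_{t,i}a_i .$$
Here $\|v_t\|_\infty\le\frac12$, so $N_t(\delta)$ is always empty. Let $n_{k,i}$ count the rounds of $I_k$ in which the method reads $a_i$.

Fix $i$ and $k$ with $t_*\le Q:=4^k\le T/2$. Consider the sequence that agrees with the base sequence through round $Q$ and then repeats the loss
$$-2a_i-2b+(b-2\delta a_i+\delta)^2 .$$
This loss satisfies (A3) with $L=5$ and $M=2$. The count $n_{k,i}$ is the same on both sequences. With $\mu_l=\frac1{4Q}\sum_{t\le Q}z_{t,l}\in[-\frac14,\frac14]$, we have
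$$F_{2Q}(w)=-\sum_l\mu_la_l-a_i-b+\tfrac12(b-2\delta a_i+\delta)^2 .$$
The status of coordinate $b$ depends on $\mu_i$ as follows.

- **If $\mu_i\le-2\delta^2$,** then $\|\nabla F_{2Q}(0)\|_\infty\le1$, so $0$ is a batch solution. Since $\partial_bF_{2Q}(0)=-1+\delta$, coordinate $b$ is not in $N_{2Q}(\delta)$.
- **If $0<\mu_i<\delta/8$,** then every batch solution has $b\ne0$. Indeed, the point with $a_i=\frac{1+\delta}{1+2\delta}$, $b=\frac\delta{1+2\delta}$ and all other coordinates zero has objective at most $-\mu_i(1-\delta)$. Any point of $W$ with $b=0$ has objective at least $-\mu_ia_i+\frac12\delta^2(1-2a_i)^2$. This is at least $-\frac34\mu_i$ when $a_i\le\frac34$, and at least $-\mu_i+\delta^2/8$ otherwise. Both bounds exceed $-\mu_i(1-\delta)$.

The block $I_k$ contains three quarters of the first $Q$ rounds. So, given all the signs, $\omega_{k,i}\mu_i$ has mean in $[4\delta^2,8\delta^2]$ and variance at most $1/(16Q)$. By Chebyshev's inequality and $Q\ge\delta^{-4}$, it lies in $[2\delta^2,10\delta^2]$ with probability at least $63/64$. Also $10\delta^2<\delta/8$.

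Thus the test "is coordinate $b$ in the output set at time $2Q$?" determines $\omega_{k,i}$ with probability at least $3/4-1/64>0.7$. The laws of the method's observations and random bits under $\omega_{k,i}=+1$ and $\omega_{k,i}=-1$ are therefore at total variation distance at least $0.4$. By Pinsker's inequality, their relative entropy is at least $0.32$.

On the other hand, condition on the other signs and on the random bits. Only the reads counted by $n_{k,i}$ have different conditional laws in the two cases. Each contributes $\theta\ln\frac{1+\theta}{1-\theta}\le3\theta^2$. The chain rule and convexity of relative entropy give
$$0.32\le3\theta^2\,\mathbb E[n_{k,i}\mid\omega_{k,i}=1]\le6\theta^2\,\mathbb E\,n_{k,i}.$$
Hence $\mathbb E\,n_{k,i}\ge1/(20000\,\delta^4)$.

Sum over the $n-1$ values of $i$ and over the admissible values of $k$, of which there are at least $\lfloor\log_4(T/(2t_*))\rfloor$. The stated bound holds on average over base sequences, so it holds for one of them. ∎
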